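# Tractable Universal Kernels on Compact Metric Spaces and Their Optimal Evaluation Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a general compact metric space, Tanguy constructed universal kernels that require infinitely many distances per evaluation, and tractable kernels that are only approximately universal. We remove this trade-off with explicit kernels that are exactly universal and whose every value is computed exactly from finitely many distances. They can be chosen uniformly close to any given continuous kernel, with an RKHS containing the given one. We also determine how many distances a universal kernel needs, in the worst case, for points at distance at least $t$. The answer is of order $\lambda\log(1/t)$ on $\lambda$-doubling spaces. On spaces with covering numbers $O(r^{-s})$, it is a power of $1/t$ with critical exponent $s/4$.

**Contents.** 1. Introduction. 2. Tractable Universal Kernels on a Compact Metric Space. 3. Universal Kernels of Low Cost. 4. Showing that the Costs are Optimal.

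## 1 Introduction

### 1.1 Kernels on Metric Spaces and Related Works

A kernel method needs a kernel that can be evaluated and whose Reproducing Kernel Hilbert Space (RKHS) approximates all continuous functions. The Gaussian kernel meets both needs on compact subsets of $\mathbb R^d$, but for other metrics it is generally not positive-definite [Jay+15]. Universal kernels can instead be obtained through an embedding into a Hilbert space [CS10; ZGD24].

The closest work to ours is that of Tanguy, who makes the embedding explicit on every compact metric space [Tan25, Theorem 6]. One value of the resulting kernel $\kappa$ involves infinitely many distances. Keeping finitely many landmarks gives tractable kernels, which approximate a continuous function $f$ with error at most

$$\varepsilon+\rho_0\,\|h[\varepsilon,f]\|_{H_\kappa}\tag{1}$$

[Tan25, Theorems 15 and 17]. Here $\rho_0>0$ depends on the discretisation, and $h[\varepsilon,f]$ is the $\varepsilon$-approximation of $f$ of least norm in the RKHS of $\kappa$. The recent landmark kernel of [NAR26, Theorem 3] is universal under the assumption that its finite-dimensional embedding is injective, which cannot hold on all compact metric spaces.

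We let the number of landmarks depend on the pair of points, and we use several existing ideas.

- Sums of localised kernels over all scales are Opfer's multiscale kernels on $\mathbb R^d$ [Opf06]. Sums of histogram intersections appear in the pyramid match kernel [GD07].
- Multiplying the residuals of a kernel by compactly supported kernels is an approximation technique in spatial statistics [SH12; KG20]. We modify it so that the result dominates the kernel.
- Our searches for landmarks follow nearest-neighbour methods [KR02; KL04], and our cost model is analogous to that of [KL05].
- Proposition 14 iterates a negative-type inequality along scales, an idea of Enflo [Enf69].

### 1.2 Elements of RKHS Theory and Cost Model

Throughout, $(\mathcal X,d)$ is a non-empty compact metric space, rescaled to have diameter at most $1$. Balls are closed, logarithms are in base $2$, and $\omega_f$ is the modulus of continuity of $f$. An *$r$-net* of a set is a maximal subset with pairwise distances $>r$. We write $\mathcal N(r)$ for the least number of balls of radius $r$ covering $\mathcal X$. For an integer $\lambda\ge2$, the space is *$\lambda$-doubling* if every ball is covered by $\lambda$ balls of half its radius.

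A *kernel* is a function $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$, where the *feature map* $\Phi$ takes values in a real Hilbert space. Its RKHS $H_k$ consists of the functions $h=\langle v,\Phi(\cdot)\rangle$, and $\|h\|_{H_k}$ is the least norm of such a $v$ [SC08, Theorem 4.21]. Sums, products and pointwise limits of kernels are kernels. We write $\kappa\preceq k$ if $k-\kappa$ is a kernel. By [Aro50],

$$\kappa\preceq k\quad\Longrightarrow\quad H_\kappa\subset H_k\ \text{ and }\ \|h\|_{H_k}\le\|h\|_{H_\kappa}\ \text{ for } h\in H_\kappa.\tag{2}$$

**Definition 1.** A continuous kernel $k$ is *universal* if $H_k$ is dense in $(\mathcal C(\mathcal X),\|\cdot\|_\infty)$.

We give a name to the universal kernels of [Tan25].

**Definition 2.** Let $(x_i)_{i\ge0}$ be dense in $\mathcal X$, let $q>1$ and $c_q:=\sqrt{1-q^{-2}}$. Set

$$\varphi(x):=\big(c_qq^{-i}d(x,x_i)\big)_{i\ge0}\in W:=\prod_{i\ge0}[0,c_qq^{-i}]\subset\ell^2 .$$

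A *basis kernel* is $\kappa(x,y):=k_W(\varphi(x),\varphi(y))$, where $k_W$ is of one of two types:

- Taylor: $k_W(u,v)=K(\langle u,v\rangle)$, with $K(r)=\sum_na_nr^n$, $a_n>0$ and $\sum_na_n<\infty$;
- radial: $k_W(u,v)=K(\|u-v\|^2)$, with $K$ the Laplace transform of a finite positive measure on $[0,\infty)$ not concentrated at $0$.

In both cases, $K$ is continuous on $[0,1]$ and is only evaluated there.

**Definition 3.** An *evaluation procedure* for a kernel $k$ is a deterministic rule that first receives $d(x,y)$ and then makes *requests*. Each request is for $d(x,z)$ or $d(y,z)$, where $z\in\mathcal X$ is chosen from the numbers received so far. For every pair $(x,y)$, the rule must return $k(x,y)$ after finitely many requests. A kernel with such a procedure is *tractable*. For $t\ge0$, $\mathrm{Cost}(t)$ is the supremum of the number of requests over pairs with $d(x,y)\ge t$.

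For instance, the kernels of [Tan25] with $J$ landmarks have $\mathrm{Cost}(0)\le2J$. Data independent of $(x,y)$, such as the landmarks, are fixed beforehand and are not charged. Our procedures evaluate finite formulas, while our lower bounds allow arbitrary computation between requests.

### 1.3 Paper Outline and Contributions

**Tractable universal kernels in Section 2.** Theorem 6 gives an explicit tractable universal kernel on every compact metric space. Theorem 7 shows that for every continuous kernel $\kappa$ and every $\varepsilon>0$, there is a tractable universal kernel $k$ with

$$\kappa\preceq k\qquad\text{and}\qquad\|k-\kappa\|_\infty\le\varepsilon .$$

For a basis kernel, $k$ has a closed form (Corollary 8). Its RKHS contains every $h[\varepsilon,f]$ with no larger norm, so the second term of (1) disappears.

**Optimal costs in Sections 3 and 4.** We obtain the following bounds on $\mathrm{Cost}(t)$.

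| Assumption | Achieved on every such space | Necessary on some such space | Theorems |
|---|---|---|---|
| $\lambda$-doubling | $(\lambda+o(1))\log(1/t)$ | $2^{-17}\lambda\log(1/t)$, if $\lambda\ge2^{16}$ | 9, 19 |
| $\mathcal N(r)=O(r^{-s})$ | $O(t^{-\alpha})$ for any given $\alpha>s/4$ | $t^{-s/4}/\log^2(1/t)$ | 12, 15 |
| compact | finite for all $t>0$ | more than any prescribed function | 6, 15 |

Each lower bound applies to *every* tractable universal kernel on the space, along a sequence $t\to0$. In particular, a bounded number of requests is impossible in general.

**Approximate universality with a fixed budget.** With at most $Q$ requests per pair, and $Q$ large, the optimal worst-case error for $1$-Lipschitz functions on $\lambda$-doubling spaces is $2^{-\Theta(Q/\lambda)}$ (Theorems 9 and 19, for $\lambda\ge2^{16}$). For kernels that only use distances to $Q$ fixed landmarks, as in [Tan25], the worst-case error decays at best polynomially.

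## 2 Tractable Universal Kernels on a Compact Metric Space

### 2.1 Localised Kernels on $\mathcal X$

The building blocks are kernels that equal $1$ on the diagonal and vanish away from it. We allow one block to mix balls of several radii, which will be essential in Section 3.2.

**Definition 4.** A *landmark system* consists of finite, possibly empty, sets $Z_j\subset\mathcal X$ for $j\ge1$, and of a non-decreasing sequence of integers $L(n)\ge n$, such that for each $n\ge1$ the balls

$$B(z,2^{-j}),\qquad n\le j\le L(n),\quad z\in Z_j,$$

cover $\mathcal X$. We set $N_n:=\sum_{j\le L(n)}|Z_j|$. The *list* of $x$ at level $j$ is

$$\Lambda_j(x):=\{(z,d(x,z)):z\in Z_j,\ d(x,z)<2^{1-j}\}.$$

For example, one can take $2^{-j}$-nets $Z_j$ and $L(n)=n$.

Fix $n$. Enumerate the pairs $(j,z)$ with $n\le j\le L(n)$ and $z\in Z_j$ as $(j_i,z_i)_{i=1}^I$, in such a way that $j_1\le\dots\le j_I$. Note that $I\le N_n$. Define

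$$\theta_i(x):=\min\big(1,(2-2^{j_i}d(x,z_i))_+\big),\qquad p_i:=\max(0,\theta_1,\dots,\theta_i)-\max(0,\theta_1,\dots,\theta_{i-1}),$$

$$T_n(x,y):=\sum_{i=1}^I\min\big(p_i(x),p_i(y)\big).$$

For $t\in(0,1]$, we write $m(t):=\lfloor\log(4/t)\rfloor$.

**Proposition 5.**

i) $T_n$ is a continuous kernel, with $0\le T_n\le1$, $T_n(x,x)=1$ and $1\preceq N_nT_n$.

ii) For $f\in\mathcal C(\mathcal X)$, the function $h:=\sum_if(z_i)p_i$ satisfies $\|f-h\|_\infty\le\omega_f(2^{1-n})$ and $\|h\|_{H_{T_n}}^2\le N_n\|f\|_\infty^2$.

iii) Let $x\ne y$ and $m:=m(d(x,y))$. Then $T_n(x,y)=0$ for $n>m$. For $n\le m$, the value $T_n(x,y)$ is computed from the lists $\Lambda_j(x),\Lambda_j(y)$ with $j\le m$.

*Proof.* The $p_i$ are continuous and $0\le p_i\le\theta_i$. By the covering property, $\sum_ip_i=\max_i\theta_i=1$. The map

$$\Psi(x):=(\mathbf 1_{[0,p_i(x)]})_{i\le I}\in L^2([0,1])^I$$

is a feature map for $T_n$. If $v$ is the tuple of constant functions $(c_i)$, then $\langle v,\Psi(x)\rangle=\sum_ic_ip_i(x)$ and $\|v\|^2=\sum_ic_i^2$.

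Taking $c_i=1$, the Cauchy–Schwarz inequality gives $(\sum_la_l)^2\le I\,\|\sum_la_l\Psi(y_l)\|^2$ for all finite families of reals $a_l$ and points $y_l$. This proves i). Taking $c_i=f(z_i)$ proves ii), since $p_i(x)>0$ implies $d(x,z_i)<2^{1-n}$.

If $\min(p_i(x),p_i(y))>0$, then $d(x,y)<2^{2-j_i}$, so $j_i\le m$. By the ordering, such a $p_i$ only involves functions $\theta_{i'}$ of level at most $m$. The non-zero values of these are read from the lists, which proves iii). ∎

### 2.2 A Tractable Universal Kernel on $\mathcal X$

**Theorem 6.** For any landmark system, the kernel $k_\star:=\sum_{n\ge1}2^{-n}T_n$ is universal and tractable, with $\mathrm{Cost}(t)<\infty$ for $t>0$. Explicitly,

$$k_\star(x,x)=1,\qquad k_\star(x,y)=\sum_{n=1}^{m(d(x,y))}2^{-n}T_n(x,y)\quad\text{for }x\ne y.$$

For $f\in\mathcal C(\mathcal X)$ and $n\ge1$, there is $h\in H_{k_\star}$ with $\|f-h\|_\infty\le\omega_f(2^{1-n})$ and $\|h\|^2_{H_{k_\star}}\le2^nN_n\|f\|_\infty^2$.

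*Proof.* The series converges uniformly, so $k_\star$ is a continuous kernel. Proposition 5 i) and iii) give the formulas, and $\mathrm{Cost}(t)\le2\sum_{j\le m(t)}|Z_j|$. Since $2^{-n}T_n\preceq k_\star$, Proposition 5 ii) and (2) give the function $h$. Letting $n\to\infty$ shows universality. ∎

This kernel needs no more data than a dense sequence $(x_i)$. Take $L(n)=n$, and let $Z_n$ be an initial segment of the sequence, in its natural order, whose $2^{-n}$-balls cover $\mathcal X$. The length of the segment need not be known, because all $p_i(x)$ vanish after the first landmark within distance $2^{-n}$ of $x$.

### 2.3 A Tractable Majorant of Any Continuous Kernel

We now show that any approximation guarantee for a continuous kernel, including its bound on the RKHS norm, is inherited by a tractable kernel.

**Theorem 7.** Let $\kappa$ be a continuous kernel on $\mathcal X$ and $\varepsilon>0$. There is a tractable universal kernel $k$ with $\kappa\preceq k$ and $\|k-\kappa\|_\infty\le\varepsilon$. In particular, $H_\kappa\subset H_k$ and $\|h\|_{H_k}\le\|h\|_{H_\kappa}$ for all $h\in H_\kappa$.

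*Proof.* **Construction.** Fix a landmark system and a feature map $\Phi$ of $\kappa$. Set

$$R:=\sup_x\|\Phi(x)\|,\qquad\tau:=\min\Big(1,\frac{\varepsilon}{(R+3)^2}\Big),\qquad\delta_n:=\frac{\tau}{2^{n+2}\sqrt{N_{n+1}}}\quad(n\ge0).$$

Take continuous maps $\Phi_n$, to be specified below, with

$$\sup_x\|\Phi(x)-\Phi_n(x)\|\le\delta_n.\tag{3}$$

For $n\ge1$, let $\Delta_n:=\Phi_n-\Phi_{n-1}$ and

$$E_n(x,y):=\frac{4^nN_n}{\tau^2}\langle\Delta_n(x),\Delta_n(y)\rangle .$$

As $\|\Delta_n(x)\|\le2\delta_{n-1}$, we have $E_n(x,x)\le1$. Hence

$$S_n(x,y):=1+E_n(x,y)+\sqrt{1-E_n(x,x)}\sqrt{1-E_n(y,y)}$$

is a continuous kernel with $S_n(x,x)=2$, and so $|S_n|\le2$. We define the continuous kernel

$$k(x,y):=(1+\tau)\Big(\langle\Phi_0(x),\Phi_0(y)\rangle+\tau\sum_{n\ge1}2^{-n}T_n(x,y)S_n(x,y)\Big).\tag{4}$$

On the diagonal, the series can be summed:

$$k(x,x)=(1+\tau)\big(\|\Phi_0(x)\|^2+2\tau\big).\tag{5}$$

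**Domination and universality.** Fix finitely many reals $a_l$ and points $y_l$. Write $\Phi[a]:=\sum_la_l\Phi(y_l)$, and likewise for the other maps. Then $\Phi[a]=\Phi_0[a]+\sum_n\Delta_n[a]$. The Cauchy–Schwarz inequality with weights $1$ and $\tau2^{-n}$ yields

$$\|\Phi[a]\|^2\le(1+\tau)\Big(\|\Phi_0[a]\|^2+\sum_{n\ge1}\frac{2^n}{\tau}\|\Delta_n[a]\|^2\Big).$$

In terms of kernels, this reads

$$\kappa\preceq(1+\tau)\Big(\langle\Phi_0,\Phi_0\rangle+\tau\sum_{n\ge1}2^{-n}\frac{E_n}{N_n}\Big).$$

By Proposition 5 i), the product $(T_n-1/N_n)E_n$ is a kernel. Therefore $T_n+E_n/N_n\preceq T_nS_n$, and summing gives $\kappa+\tau k_\star\preceq k$. Thus $\kappa\preceq k$, and $k$ is universal by Theorem 6 and (2).

**Uniform error.** Since $k-\kappa$ is a kernel, its supremum norm is attained on the diagonal. By (5) and $\|\Phi_0(x)\|\le\|\Phi(x)\|+\tau$,

$$k(x,x)-\kappa(x,x)\le\tau R^2+(1+\tau)(2R\tau+\tau^2+2\tau)\le\tau(R+3)^2\le\varepsilon .$$

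**Tractability.** The map $\Phi$ is uniformly continuous. Hence (3) holds for $\Phi_n:=\sum_ip_i\Phi(z_i)$, where $(p_i)$ is the partition of unity of $T_{n'}$ for a large enough $n'$. Inner products between values of these maps are finite sums involving the $p_i$ and the constants $\kappa(z,z')$ for landmarks $z,z'$. If $x=y$, we use (5). Otherwise, the sum in (4) stops at $n=m(d(x,y))$. ∎

For basis kernels, another choice of $\Phi_n$ avoids using any value of $\kappa$.

**Corollary 8.** Let $\kappa$ be a basis kernel. The kernel $k$ of Theorem 7 can be chosen so that each value is a finite expression in distances, built from arithmetic operations, $\min$, $\max$, square roots and $K$. For $x\ne y$ and $m=m(d(x,y))$, this expression uses the lists of $x$ and $y$ up to level $m$, and their distances to the first $M_m$ points $x_i$, where $(M_n)$ is a non-decreasing sequence. If $K$ is Hölder continuous on $[0,1]$, then

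$$M_m\le A\,\big(m+\log N_{m+1}+\log(1/\tau)\big),\tag{6}$$

where $A$ depends only on $K$ and $q$.

*Proof.* Let $\Phi_W$ be a feature map of $k_W$ and $\Phi:=\Phi_W\circ\varphi$. For $u,v\in W$, the norms of $u$, $v$ and $u-v$ are at most $1$. As in [Tan25, Lemma 13], it follows for both types that

$$\|\Phi_W(u)-\Phi_W(v)\|^2\le|k_W(u,u)-k_W(u,v)|+|k_W(v,v)-k_W(u,v)|\le2\omega_K(\|u-v\|).$$

Let $\varphi^M(x)\in W$ be $\varphi(x)$ with all but its first $M$ coordinates set to zero. Then $\|\varphi(x)-\varphi^M(x)\|\le q^{-M}$. Let $M_n$ be the least positive integer with $2\omega_K(q^{-M_n})\le\delta_n^2$. The maps $\Phi_n:=\Phi_W\circ\varphi^{M_n}$ satisfy (3), and each inner product $\langle\Phi_n(x),\Phi_{n'}(y)\rangle$ is $K$ applied to a finite sum.

If $\omega_K(r)\le Cr^\gamma$, the condition on $M_n$ holds as soon as

$$\gamma M_n\log q\ge\log(2C)+2n+4+\log N_{n+1}+2\log(1/\tau),$$

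which gives (6). ∎

The Hölder assumption covers the Gaussian, Laplace and exponential kernels.

## 3 Universal Kernels of Low Cost

We now choose landmark systems whose lists can be found with few requests. In this section, $k$ is the kernel of Corollary 8 for a basis kernel with Hölder continuous $K$.

### 3.1 Doubling Spaces

**Theorem 9.** Let $\mathcal X$ be $\lambda$-doubling.

i) There is a landmark system for which $k_\star$ has $\mathrm{Cost}(t)\le\lambda\, m(t)+2\lambda^4\sqrt{m(t)}$, and $k$ has

$$\mathrm{Cost}(t)\le\big(\lambda+2A\log(2\lambda)+o(1)\big)\log(1/t)\qquad(t\to0).$$

ii) For each $n\ge1$, there is a continuous kernel with $\mathrm{Cost}(0)\le\lambda n+2\lambda^4$ whose RKHS approximates every $f\in\mathcal C(\mathcal X)$ within $\omega_f(2^{1-n})$.

*Proof.* **Proof of i).** Let $Z_j$ be a $2^{-j}$-net when $j$ is a perfect square, and empty otherwise. Let $L(n):=\lceil\sqrt n\,\rceil^2$. Fix a point $c_0$ and, for every ball, a cover by at most $\lambda$ balls of half its radius.

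Let $x\neq y$ and $m:=m(d(x,y))$. We have $x\in B(c_0,1)$. Given $c_{j-1}$ with $x\in B(c_{j-1},2^{1-j})$, at most $\lambda$ requests find $c_j$ with $x\in B(c_j,2^{-j})$. We do this for all $j\le m$.

For these $j$, we have $d(x,y)\le2^{2-j}$. Hence the landmarks in $\Lambda_j(x)$ and $\Lambda_j(y)$ lie in $B(c_j,2^{3-j})$. This ball is covered by $\lambda^4$ balls of radius $2^{-j-1}$, each containing at most one point of $Z_j$. Both lists are therefore found with $2\lambda^4$ further requests. At most $\sqrt m$ of these levels are non-empty, which gives the bound for $k_\star$.

Similarly $|Z_j|\le\lambda^{j+1}$, so $\log N_{m+1}\le(m+O(\sqrt m))\log\lambda$. Adding the $2M_m$ requests of Corollary 8 and using (6) gives the bound for $k$.

**Proof of ii).** Use $T_n$ for the system in which every $Z_j$ is a $2^{-j}$-net and $L(j)=j$. If $d(x,y)>2^{2-n}$, return $0$. Otherwise, find $c_n$ and the two lists of level $n$ as above. The error bound is Proposition 5 ii). ∎

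### 3.2 Spaces with Polynomial Covering Numbers

Assume that $\mathcal N(r)\le C_0r^{-s}$ for $r\in(0,1]$, with $s>0$. Scanning nets gives a cost $O(t^{-s})$. To divide the exponent by four, we place landmarks of level $j$ only in the region where they are cheap to find.

Fix $\alpha>s/4$. Let $\mu_j$ be the uniform probability measure on the centres of an optimal cover by balls of radius $2^{-j}$. Set

$$\mu:=\sum_{j\ge1}\frac{\mu_j}{j(j+1)},\qquad V_x(j):=-\log\mu\big(B(x,2^{-j-1})\big)\quad(j\in\mathbb Z).$$

Each $V_x$ is non-negative and non-decreasing, and

$$V_x(j)\le s(j+1)+\log\big(C_0(j+1)(j+2)\big)\qquad(j\ge0).\tag{7}$$

Define

$$\mathcal X_j:=\{x\in\mathcal X:\ V_x(i)\le V_x(i-5)+\alpha j\ \text{ for all }1\le i\le j\},$$

and let $Z_j$ be a $2^{-j}$-net of $\mathcal X_j$.

**Lemma 10.** For every $x\in\mathcal X$, the list $\Lambda_j(x)$ can be found with at most $j2^{\alpha j}$ requests.

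*Proof.* We may assume $\mathcal X_j\neq\emptyset$. For $0\le i\le j$, fix a $2^{-i}$-net $Y_i$ of $\mathcal X_j$, with $Y_j=Z_j$. For $i\geq1$, give each $z\in Y_i$ a parent in $Y_{i-1}$ at distance at most $2^{1-i}$.

Let $P_i:=Y_i\cap B(x,2^{1-i})$, so that $P_0=Y_0$. The parent of a point of $P_i$ lies in $P_{i-1}$. We thus obtain $P_i$ by requesting the distances from $x$ to the set $D$ of children of $P_{i-1}$.

We have $D\subset B(x,6\cdot2^{-i})$. If $D\ne\emptyset$, let $z^*\in D$ minimise $\mu(B(z,2^{-i-1}))$. The balls $B(z,2^{-i-1})$, $z\in D$, are disjoint and lie in $B(z^*,2^{4-i})$. Since $z^*\in\mathcal X_j$,

$$|D|\le2^{V_{z^*}(i)-V_{z^*}(i-5)}\le2^{\alpha j}.$$

After $j$ steps, we know $P_j$ and the distances from $x$ to its points, hence $\Lambda_j(x)$. ∎

Next, we show that every point lies in many of the sets $\mathcal X_j$. The constant $4$ arises as in the online bidding problem [Chr+08].

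**Lemma 11.** There are integers $C,j_0\ge1$ such that, for all $x\in\mathcal X$ and $n\ge1$, we have $x\in\mathcal X_j$ for some $j$ with $n\le j\le C\max(n,j_0)$.

*Proof.* Choose $s'\in(s,4\alpha)$ and set $\gamma:=\alpha-s'/4>0$. By (7), there is $j_0$ such that $V_x(j+5)\le s'j$ for all $x$ and all $j\ge j_0$. Fix $x$, and write $V:=V_x$ and $\beta(j):=V(j)/j$. Then $0\le\beta(j)\le s'$ for $j\ge j_0$.

We claim that if $j\ge4j_0$ and $x\notin\mathcal X_j$, then some integer $j'\in(j/4,j)$ satisfies $\beta(j')\le\beta(j)-\gamma$.

Indeed, there is $i\le j$ with $V(i)>V(i-5)+\alpha j$. Set $j':=i-5$. Since

$$V(j'+5)>\alpha j>s'j_0\ge V(j_0+5),$$

we have $j'>j_0$. Let $\theta:=j'/j<1$ and $u:=V(i)/j$. Then

$$\alpha<u\le s'\theta,\qquad u\le\beta(j),\qquad\beta(j')\le\frac{u-\alpha}{\theta}.$$

The first inequalities give $\theta>1/4$. Combining all of them,

$$\beta(j)-\beta(j')\ge\frac{\alpha-u(1-\theta)}{\theta}\ge\frac{\alpha-s'\theta(1-\theta)}{\theta}\ge\gamma,$$

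which proves the claim.

Let $p:=\lfloor s'/\gamma\rfloor+1$ and $C:=4^p$. Start from $j=C\max(n,j_0)$, and replace $j$ by $j'$ while $x\notin\mathcal X_j$. After fewer than $p$ replacements, the index is still at least $4\max(n,j_0)$. Making $p$ replacements would render $\beta$ negative. The process therefore stops earlier, at a suitable index. ∎

**Theorem 12.** If $\mathcal N(r)=O(r^{-s})$ and $\alpha>s/4$, there is a landmark system for which both $k_\star$ and $k$ have $\mathrm{Cost}(t)=O(t^{-\alpha})$.

*Proof.* By Lemma 11, the sets $Z_j$ form a landmark system with $L(n)=C\max(n,j_0)$. Since $|Z_j|\le\mathcal N(2^{-j-1})$, we have $\log N_n=O(n)$, so $M_m=O(m)$ by (6). By Lemma 10, both kernels satisfy

$$\mathrm{Cost}(t)\le2\sum_{j\le m(t)}j2^{\alpha j}+O(m(t))=O\big(t^{-\alpha}\log(2/t)\big).$$

Running the construction with an exponent in $(s/4,\alpha)$ absorbs the logarithm. ∎

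## 4 Showing that the Costs are Optimal

The lower bounds have two steps. First, a procedure with few requests cannot locate a random point, so near that point its kernel depends only on $d(x,y)$. Second, on suitable spaces, a continuous kernel of this form cannot separate points. A universal kernel always does: its feature map is injective.

### 4.1 Cheap Kernels are Locally Radial

Fix an evaluation procedure for a kernel $k$. For $t\ge0$ and $\xi\in\mathcal X$, the *$(t,\xi)$-run* gives the procedure $t$ in place of $d(x,y)$, and answers $d(\xi,z)$ to every request about $z$. The run is interrupted if the rule is undefined on these answers. Let $F_\xi(t)$ be its output, or $0$ if there is none.

**Lemma 13.** Let $\xi\in U\subset\mathcal X$ and $\mathrm{Cost}(t)\le Q$, with $Q\in\mathbb N\cup\{\infty\}$. Suppose that $d(\cdot,z)$ is constant on $U$ for each of the first $Q$ points $z$ requested in the $(t,\xi)$-run. Then $k(x,y)=F_\xi(t)$ for all $x,y\in U$ with $d(x,y)=t$.

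*Proof.* By induction, the true run on $(x,y)$ and the $(t,\xi)$-run make the same requests and receive the same answers, up to the $Q$-th. The true run stops by then, so the outputs agree. ∎

Both spaces below consist of words, none of which is a proper prefix of another. Let $\nu(x,y)\ge1$ be the first position at which distinct words differ. The *cell* $C_n(\xi)$ is the set of words sharing the first $n$ letters of $\xi$. Our distances will satisfy

$$2^{-\nu(x,y)}\le d(x,y)\le2^{1-\nu(x,y)}.\tag{8}$$

Among three distinct words, the two smallest values of $\nu$ coincide. Under (8), the triangle inequality therefore reduces to

$$|d(x,y)-d(x,z)|\le d(y,z)\quad\text{whenever }\nu(y,z)>\nu(x,y)=\nu(x,z).\tag{9}$$

In both spaces, $d$ takes countably many values, and $d(x,y)$ depends only on the first $2\nu(x,y)$ letters of $x$ and $y$. This has a useful consequence. If $\xi$ is a random infinite word whose law has no atoms, then

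$$\text{almost surely, }\ k(x,x)=F_\xi(0)\ \text{ for all }x\in C_n(\xi),\text{ when }n\text{ is large enough.}\tag{10}$$

Indeed, there are countably many finite sequences of possible answers, so only countably many points can ever be requested. This also makes all events below measurable. Almost surely, $\xi$ is none of these points. The $(0,\xi)$-run is the true run on $(\xi,\xi)$, so it requests finitely many points, all different from $\xi$. Their distance functions are constant on $C_n(\xi)$ for large $n$, and Lemma 13 applies with $Q=\infty$.

### 4.2 The Exponent $s/4$ and General Compact Spaces

Let $(b_n)_{n\ge1}$ be an unbounded sequence of positive integers. At position $n$, we have $b_n$ *trunk* letters, and two disjoint sets $A_n,A_n'$ of $n^2$ *leaf* letters each. The space $\mathcal X_{(b_n)}$ consists of:

- the infinite words of trunk letters;
- for each $n\ge1$, the words made of $n-1$ trunk letters followed by one leaf letter.

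For $n=\nu(x,y)$, set $d(x,y):=2^{-n}$ if one of $x_n,y_n$ is in $A_n$ and the other in $A_n'$. Otherwise set $d(x,y):=2^{1-n}$. Then (8) holds and the left side of (9) vanishes, so $d$ is a metric. The alphabets are finite, so every sequence has a subsequence that is constant or converges letter by letter to an infinite word. The space is thus compact.

**Proposition 14.** Let $Q_n\ge0$ and $1\le p(n)\le n-1$ be integers with $\sum_{n\ge2}Q_n/b_{p(n)}<\infty$. Every evaluation procedure for a universal kernel on $\mathcal X_{(b_n)}$ has $\mathrm{Cost}(2^{-n})>Q_n$ for infinitely many $n$.

*Proof.* Suppose that $\mathrm{Cost}(2^{-n})\le Q_n$ for all large $n$. Let $\xi$ have independent uniform trunk letters.

For fixed $t$, $Q$ and $p$, the probability that one of the first $Q$ points requested in the $(t,\xi)$-run lies in $C_p(\xi)$ is at most $Q/b_p$. To see this, condition on all letters except $\xi_p$. For $z\notin C_p(\xi)$, the answer is $2^{1-\min(\nu(\xi,z),p)}$, an expression that does not depend on $\xi_p$. So, up to and including the first request in $C_p(\xi)$, the requests follow a sequence that does not depend on $\xi_p$. Each term of that sequence lies in $C_p(\xi)$ for at most one value of $\xi_p$.

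Apply this with $Q=Q_n$, $p=p(n)$ and $t\in\{2^{-n},2^{1-n}\}$. If $z\notin C_{p(n)}(\xi)$, then $d(\cdot,z)$ is constant on $C_{n-1}(\xi)$. By the Borel–Cantelli lemma, Lemma 13 and (10), there are $\xi$ and $n_0\ge2$ such that, for all $n\ge n_0$,

$$k(x,y)=F_\xi(d(x,y))\quad\text{if }x,y\in C_{n-1}(\xi)\text{ and }d(x,y)\in\{0,2^{-n},2^{1-n}\}.$$

Let $\Phi$ be a feature map of $k$ and $g_n:=F_\xi(0)-F_\xi(2^{-n})$. Identify each $a\in A_n\cup A_n'$ with the word $\xi_1\cdots\xi_{n-1}a$. For $n\ge n_0$, $a\in A_n$ and $a'\in A_n'$, we have $2g_n=\|\Phi(a)-\Phi(a')\|^2$. Hence $g_n>0$ by injectivity, and $g_n\to0$ by uniform continuity. However,

$$0\le\Big\|\sum_{a\in A_n}\Phi(a)-\sum_{a'\in A_n'}\Phi(a')\Big\|^2=2n^4g_n-2n^2(n^2-1)g_{n-1}.$$

Thus $g_n\ge(1-n^{-2})g_{n-1}$. Since $\prod_{n\ge2}(1-n^{-2})>0$, this contradicts $g_n\to0$. ∎

**Theorem 15.**

i) For every $s>0$, there is a compact metric space with $\mathcal N(r)=O(r^{-s})$ on which every evaluation procedure for a universal kernel has $\mathrm{Cost}(t)>t^{-s/4}/\log^2(1/t)$ along a sequence $t\to0$.

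ii) For every function $Q:(0,1]\to\mathbb N^*$, there is a compact metric space on which every such procedure has $\mathrm{Cost}(t)>Q(t)$ along a sequence $t\to0$.

*Proof.* **Proof of i).** Let $b_p:=\lceil2^{sp/2}/16\rceil$ if $p$ is a power of two, and $b_p:=1$ otherwise. Set $B_n:=b_1\cdots b_n$. For large powers of two, $b_p\le2^{sp/2}/8$. Hence, for $2^a\le n<2^{a+1}$,

$$B_n=O\big(2^{s2^a}8^{-a}\big)=O(2^{sn}n^{-3}).$$

The space is the union of $B_n$ cells of diameter at most $2^{-n}$ and of at most $2n^3B_n$ words of length at most $n$. So $\mathcal N(2^{-n})=O(2^{sn})$.

Let $p(n)$ be the largest power of two not exceeding $n-1$. Then $p(n)\ge n/2$, so $b_{p(n)}\ge2^{sn/4}/16$. Proposition 14 applies with $Q_n:=\lfloor2^{sn/4}/n^2\rfloor$.

**Proof of ii).** Apply Proposition 14 with $Q_n:=Q(2^{-n})$, $p(n):=n-1$ and $b_{n-1}:=n^2Q_n$. ∎

### 4.3 The Logarithmic Bound on Doubling Spaces

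The previous spaces are not doubling. To keep a bounded alphabet, we spread the obstruction of level $n$ over the positions from $n$ to $2n$.

For an integer $b\ge8$, let $\mathcal Y_b$ be the set of infinite words with letters

$$x_i=(a_i(x),u_i(x),v_i(x))\in\{1,\dots,b\}\times\{0,1\}\times\{0,1\}.$$

For $n=\nu(x,y)$, set

$$d(x,y):=2^{-n}+\sum_{i=n}^{2n-1}2^{-i-1}|u_i(x)-u_i(y)|+4^{-n}|v_{2n}(x)-v_{2n}(y)|.\tag{11}$$

**Proposition 16.** $(\mathcal Y_b,d)$ is a compact $36b$-doubling metric space.

*Proof.* For $n\le m\le2n$, we have $\sum_{i=m}^{2n-1}2^{-i-1}+4^{-n}=2^{-m}$. Taking $m=n$ gives (8). In (9), let $n=\nu(x,y)$ and $m=\nu(y,z)$. The left side vanishes if $m>2n$, and is at most $2^{-m}\le d(y,z)$ otherwise. So $d$ is a metric. By (8), it induces the product topology, which is compact.

We split each ball $B(x,r)$ into at most $36b$ sets of diameter at most $r/2$. If $r\ge1$, splitting by the first letter suffices. Otherwise, let $2^{-n}\le r<2^{1-n}$, so that $B(x,r)\subset C_{n-1}(x)$. The cell $C_n(x)$ splits by letter $n+1$ into $4b$ sets of diameter at most $2^{-n-1}$.

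It remains to split $D:=B(x,r)\setminus C_n(x)$. Let $\rho:=r-2^{-n}$. Let $i_0$ be the least $i\in[n,2n-1]$ with $2^{-i-1}\le\rho$, or $i_0:=2n$ if there is none. By (11), every $y\in D$ has $u_i(y)=u_i(x)$ for $n\le i<i_0$. Split $D$ into at most $32b$ classes according to

$$\big(y_n,\ u_{i_0}(y),\ u_{i_0+1}(y),\ v_{2n+2}(y)\big).$$

Take distinct $y,y'$ in one class. If $\nu(y,y')\ge n+2$, then $d(y,y')\le2^{-n-1}\le r/2$. If $\nu(y,y')=n+1$, then

$$d(y,y')\le2^{-n-1}+\sum_{i=i_0+2}^{2n+1}2^{-i-1}\le2^{-n-1}+\frac\rho2=\frac r2,$$

the sum being empty when $i_0=2n$. ∎

**Lemma 17.** Let $\xi\in\mathcal Y_b$ have all $u_i(\xi)=v_i(\xi)=0$, and independent uniform $a_i(\xi)$. For any procedure and any $t$, the probability that one of the first $Q$ points requested in the $(t,\xi)$-run lies in $C_p(\xi)$ is at most $\binom{Q+p}{p}b^{-p}$.

*Proof.* The answer $d(\xi,z)$ is a function of $z$ and $\nu(\xi,z)$. Let $z_1,z_2,\dots$ be the requested points, and let $z_{r+1}$, with $r<Q$, be the first in $C_p(\xi)$. Set $h_0:=0$ and $h_i:=\max_{l\le i}\nu(\xi,z_l)-1$ for $1\le i\le r$.

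We show by induction that $(h_1,\dots,h_i)$ determines the first $i$ answers and the first $h_i$ letters of $\xi$. The first $i-1$ answers determine $z_i$. If $z_i$ disagrees with the $h_{i-1}$ known letters, then $\nu(\xi,z_i)$ is known and $h_i=h_{i-1}$. Otherwise $\nu(\xi,z_i)=h_i+1$, and the first $h_i$ letters of $\xi$ are those of $z_i$.

Consequently, $(h_1,\dots,h_r)$ determines $z_{r+1}$, and hence $\xi_1,\dots,\xi_p$. There are at most $\binom{Q+p}{p}$ non-decreasing sequences of length less than $Q$ in $\{0,\dots,p-1\}$. Each prefix of length $p$ has probability at most $b^{-p}$. ∎

The obstruction of level $n$ uses the distances in

$$\mathcal T_n:=\{0\}\cup\{2^{-i}:n<i\le2n\}\cup\{2^{-n}+l4^{-n}:0\le l\le2^n\}.$$

For $n\ge2$, we have $|\mathcal T_n|\le2^{n+1}$.

**Lemma 18.** Let $k$ be a continuous kernel on $\mathcal Y_b$ with feature map $\Phi$. Let $\xi\in\mathcal Y_b$ and $n_0\ge6$. Suppose that there is a function $F$ such that, for all $n\ge n_0$,

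$$k(x,y)=F(d(x,y))\quad\text{if }x,y\in C_{n-1}(\xi)\text{ and }d(x,y)\in\mathcal T_n.\tag{12}$$

Then $\Phi(x)=\Phi(y)$ for two points with $d(x,y)=2^{-n_0}$.

*Proof.* For $n\ge n_0$, let $g_n:=F(0)-F(2^{-n})$. Two words $x,y\in C_{n-1}(\xi)$ that differ only in $a_n$ are at distance $2^{-n}$, and $\|\Phi(x)-\Phi(y)\|^2=2g_n$. Thus $g_n\ge0$ and $g_n\to0$. It suffices to show that $g_{n_0}=0$.

Fix $n>n_0$ and write $t_l:=2^{-n}+l4^{-n}$. For $0\le l<2^n$, expand $l4^{-n}=\sum_{i=n}^{2n-1}2^{-i-1}\eta_i$ with $\eta_i\in\{0,1\}$. For $w\in\{1,\dots,b\}^{n-1}$ and $\sigma\in\{0,1\}$, define $x^{w,\sigma},y^{w,\sigma}\in C_{n-1}(\xi)$ as follows:

- both have $(a_{n+1},\dots,a_{2n-1})=w$ and $v_{2n}=\sigma$;
- $y^{w,\sigma}$ has $a_n=2$, and $u_i=\eta_i$ for $n\le i<2n$;
- all other components at positions $i\ge n$ are $a_i=1$ and $u_i=v_i=0$.

Formula (11) gives three facts.

1. We have $d(x^{w,0},x^{w,1})=4^{-n}$, and likewise for $y$.
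2. For $w\ne w'$, we have $d(x^{w,\sigma},x^{w',\sigma'})=2^{-i}$, where $i\in(n,2n)$ is the first position of disagreement. This does not depend on $\sigma,\sigma'$, since (11) reads $v_{2i}$ and not $v_{2n}$. The same holds for $y$.
3. For all $w,w'$, we have $d(x^{w,\sigma},y^{w',\sigma'})=t_{l+|\sigma-\sigma'|}$.

Let

$$U:=\sum_w\big(\Phi(x^{w,0})-\Phi(x^{w,1})\big),\qquad U':=\sum_w\big(\Phi(y^{w,0})-\Phi(y^{w,1})\big).$$

By (12) and the second fact, the terms of each sum are orthogonal. The other two facts then give

$$\|U\|^2=\|U'\|^2=2b^{n-1}g_{2n},\qquad\langle U,U'\rangle=2b^{2(n-1)}\big(F(t_l)-F(t_{l+1})\big).$$

By the Cauchy–Schwarz inequality, $|F(t_l)-F(t_{l+1})|\le b^{1-n}g_{2n}$. Summing over $l$ and using $b\ge8$,

$$|g_{n-1}-g_n|\le2^nb^{1-n}g_{2n}\le2^{-n}g_{2n}.$$

Let $G:=\sup_{n\ge n_0}g_n<\infty$. Since $g_n\to0$, telescoping gives $g_n\le\sum_{i>n}2^{-i}G\le G/2$ for all $n\ge n_0$. Hence $G=0$. ∎

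**Theorem 19.** For every $\lambda\ge2^{16}$, there is a compact $\lambda$-doubling space on which the following hold.

i) Every evaluation procedure for a universal kernel has $\mathrm{Cost}(t)>2^{-17}\lambda\log(1/t)$ along a sequence $t\to0$.

ii) If a continuous kernel $k$ has a procedure with $\mathrm{Cost}(0)\le Q\in\mathbb N$, then some $1$-Lipschitz function $f$ satisfies

$$\inf_{h\in H_k}\|f-h\|_\infty\ge2^{-7-2^{16}Q/\lambda}.$$

*Proof.* Take $\mathcal Y_b$ with $b:=\lfloor\lambda/36\rfloor\ge\lambda/64\ge2^{10}$. It is $\lambda$-doubling by Proposition 16. Fix a procedure, and draw $\xi$ as in Lemma 17.

For $n\ge6$, let $Q_n:=\lfloor2^{-10}bn\rfloor$ and $p:=\lfloor(n-1)/2\rfloor\ge n/3$. Let $\mathcal B_n$ be the event that, for some $t\in\mathcal T_n$, one of the first $Q_n$ points requested in the $(t,\xi)$-run lies in $C_p(\xi)$. By Lemma 17,

$$\mathbb P(\mathcal B_n)\le2^{n+1}\Big(\frac{e(Q_n+p)}{pb}\Big)^p\le2^{n+1}(e\,2^{-8})^p\le2^{n+1}2^{-6p}\le2^{1-n}.$$

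These bounds sum to less than $1$. We can thus fix $\xi$ outside all the $\mathcal B_n$ and satisfying (10). If $z\notin C_p(\xi)$, then $d(\cdot,z)$ is constant on $C_{n-1}(\xi)$, because $2p\le n-1$. By Lemma 13, the identity in (12) therefore holds with $F=F_\xi$ for each distance $t\in\mathcal T_n$ such that $\mathrm{Cost}(t)\le Q_n$.

**Proof of i).** Suppose that $\mathrm{Cost}(4^{-n})\le Q_n$ for all large $n$. This covers the non-zero distances in $\mathcal T_n$, and (10) covers the distance $0$. So (12) holds for all large $n$, and Lemma 18 contradicts the injectivity of the feature map. Hence, for infinitely many $t=4^{-n}$,

$$\mathrm{Cost}(t)>2^{-10}bn\ge2^{-17}\lambda\log(1/t).$$

**Proof of ii).** Let $n_0:=\max(6,\lceil2^{10}Q/b\rceil)\le6+2^{16}Q/\lambda$. For $n\ge n_0$, we have $\mathrm{Cost}(0)\le Q_n$, so (12) holds. Lemma 18 gives points $x,y$ at distance $2^{-n_0}$ with $h(x)=h(y)$ for all $h\in H_k$. The function $f:=d(\cdot,x)$ is then at distance at least $2^{-n_0-1}$ from $H_k$. ∎

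**Comparison with fixed landmarks.** The space $\mathcal Y_b$ also separates Theorem 9 ii) from the tractable kernels of [Tan25], whose feature maps depend only on the distances to $J$ fixed landmarks. Let $p$ be the least integer with $(4b)^p>J$. Some cell $C_p(\xi)$ contains no landmark, so such a feature map is constant on $C_{2p}(\xi)$. This cell contains two points at distance $4^{-p}$. Whatever the landmarks, some $1$-Lipschitz function therefore has approximation error at least

$$\tfrac12\,4^{-p}\ge\tfrac18\,J^{-2/\log(4b)}.$$

With the same budget of $2J$ requests, Theorem 9 ii) gives an error $O(2^{-J/(18b)})$ as $J\to\infty$, uniformly over $1$-Lipschitz functions.
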